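# The High-Rate Reliability Function of a Block Fading Channel with Causal CSIT under Peak, Average and Energy Harvesting Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error probability can decay on an i.i.d. block fading Gaussian channel whose gains are known to the receiver and, causally, to the transmitter. There is no output feedback. For every fading law of finite mean power, and for each of three power constraints, we determine the reliability function on an explicit interval of rates ending at capacity. For an energy harvesting transmitter with i.i.d. arrivals of finite mean and an unlimited buffer, a single-letter formula holds at all rates above the critical rate. Under a peak codeword power constraint the same formula holds near capacity. It holds down to the critical rate for fast fading, and for gains whose logarithm has a log-concave density. Outside these cases it can fail, and we give a channel on which advance knowledge of the gains strictly increases the exponent. Under an average power constraint, the high-rate exponent is that of a non-fading parallel Gaussian channel. We also find the exact moderate deviation constants, assuming finite arrival variance in the harvesting case and a back-off much larger than $\sqrt{\log n/n}$ in the average power case.

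**Index Terms.** Reliability function, block fading, causal channel state information, water-filling, energy harvesting, moderate deviation.

## I. Introduction

A transmitter that knows the channel gain can move its energy to the blocks where it is most useful. With channel state information at the transmitter (CSIT) and the receiver, water-filling achieves capacity [2]. Capacity, however, puts no limit on delay. For codewords of a fixed length, one wants to know how small the error probability can be at a given rate, and which power control attains it. The best exponent of this probability is the reliability function.

Deekshith, Shenoy and Sharma [1] raised this question for the block fading channel under peak, average and energy harvesting power constraints. They gave bounds for rates that approach capacity. We find the exact exponent both at fixed high rates and in the moderate deviation regime. The main difficulty is that errors are caused by atypical fading and energy arrivals, and a causal transmitter commits energy before it knows whether the realization is atypical.

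For non-fading Gaussian channels, the exponent above the critical rate is due to Shannon [3] and, for parallel channels, to Ebert [4]; see [5, Ch. 7] and [6]. Random coding exponents with power adapted to the current gain appear in [7]. Matching bounds without CSIT are known in many-antenna limits [8], [9]. Power control under a delay limit has mostly been studied through outage [10], [11], or at a fixed error probability [12].

For energy harvesting transmitters, the capacity was found in [13], [14]. Non-matching second order bounds appear in [1], [15], [16], and non-matching moderate deviation bounds in [1], [16]. We know of no earlier determination of the reliability function for any of the three fading models of [1].

Our contributions are the following. The fading is i.i.d. across blocks and has finite mean power throughout.

- For a harvesting transmitter with i.i.d. arrivals of finite mean, we find the reliability function at every rate above the critical rate (Theorem 4). Under Rayleigh fading with $n_c\ge2$ channel uses per block, the critical rate is at most $3/(2(n_c-1))$ nats, whatever the signal-to-noise ratio.
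- Under the peak constraint, we find the reliability function near capacity for every fading law. The result extends to the critical rate if $n_c=1$ or if the logarithm of the gain has a log-concave density (Theorem 1). For finitely many fading states, we show that causal codes miss the non-causal sphere packing bound wherever that bound exceeds its convex envelope (Theorem 2).
- Under the average constraint, we show that the high-rate exponent is Ebert's exponent for a fixed set of parallel channels (Theorem 3). Its value does not involve the coherence time.
- We find the three moderate deviation constants, under the two conditions stated in the abstract (Theorem 5). They correct the constants stated in [1].

Several tools come from earlier work. Our decoding metric uses Gallager's energy tilt [5]. Setting a price for energy from the buffer level is the drift-plus-penalty idea of [17]. The converse uses tilted Gaussian channels in the manner of Augustin's method [6]. Spending large power on rare events is a familiar device [10], [18]. Avoiding outage to recover a non-fading exponent appears, without a delay limit, in [19].

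Section II gives the model. Sections III, IV and V treat the three transmitters. Section VI covers moderate deviations, Section VII gives examples, and Section VIII concludes. The proofs are in the appendices.

## II. Model and Notation

### A. Channel Model

Logarithms are natural. A codeword occupies $B$ blocks of $n_c$ slots, so $n=Bn_c$, and $n_c$ stays fixed as $B\to\infty$. After removing the phase and normalizing the noise,

$$Y_i=\sqrt{g_i}\,X_i+Z_i,\qquad Z_i\ \text{i.i.d. }\mathcal{CN}(0,1). \tag{1}$$

The gain $g_i$ is constant within a block and i.i.d. across blocks with law $F$. The receiver knows the gains. A *law* will always mean a distribution on $[0,\infty)$ with finite positive mean.

For a water level $\lambda>0$ and a parameter $\rho\ge0$, write

$$x=\max(1,\lambda g),\qquad L=1-\frac1x,\qquad \alpha=\frac{\rho}{1+\rho}. \tag{2}$$

The water-filling power is $\lambda L=(\lambda-1/g)^+$. Given $\bar P>0$, let $\lambda_0$ solve $\mathbb E[\lambda L]=\bar P$. The capacity is $\mathbf C=\mathbb E[\log x]$ at $\lambda=\lambda_0$.

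### B. Transmitter Model

The message is uniform on $M$ values. The input $X_i$ is a function of the message and of $g_1,\dots,g_i$. We use the three constraints of [1].

1. **Peak codeword power (PP).** $\sum_i|X_i|^2\le n\bar P$ for every message and every gain sequence.
2. **Average codeword power (AP).** $\mathbb E\sum_i|X_i|^2\le n\bar P$ for every message, where the expectation is over the gains.
3. **Energy harvesting (EH).** Energies $\xi_i$ arrive i.i.d. with law $F_E$ and mean $\bar P$, independently of everything else. The input $X_i$ may also depend on $\xi_1,\dots,\xi_i$, and $\sum_{i\le k}|X_i|^2\le\sum_{i\le k}\xi_i$ for all $k$. The receiver does not see the arrivals.

*Goal.* Let $\epsilon^*_s(n,M)$ be the least average error probability. The subscripts $s=p,a,e$ refer to PP, AP and EH. The subscript $nc$ refers to PP with all gains known to the transmitter in advance. Let $\underline E_s(R)$ and $\overline E_s(R)$ be the lower and upper limits of $-\frac1n\log\epsilon_s^*(n,\lceil e^{nR}\rceil)$. When they agree, their value is the reliability function $E_s(R)$.

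### C. Exponent Functions

Define

$$\varphi(\rho,\lambda,g)=\rho\log x-\log(1+\rho L),\qquad p(\rho,\lambda,g)=\lambda L\,\frac{(1+\rho)^2}{1+\rho L}. \tag{3}$$

The function $p$ is Ebert's power allocation, and it is water-filling at $\rho=0$. Direct calculation gives

$$\frac{\partial\varphi}{\partial\lambda}=\frac{\alpha p}{\lambda^2},\qquad (1+\rho)\lambda L\le p\le(1+\rho)\lambda,\qquad 0\le\varphi\le\rho\log x. \tag{4}$$

For a law $Q$ of the gain and a power $P$, let

$$G(\rho;Q,P)=\inf_{\lambda>0}\Big\{\frac{\alpha P}{\lambda}+\mathbb E_Q\varphi\Big\},\qquad S(R;Q,P)=\sup_{\rho\ge0}\{G(\rho;Q,P)-\rho R\}. \tag{5}$$

Thus $S$ is the sphere packing exponent of fixed parallel channels whose gains have profile $Q$. For the fading channel, let

$$\Lambda(\rho,\lambda)=-\frac1{n_c}\log\mathbb E\,e^{-n_c\varphi},\qquad \Psi(\rho,\lambda)=\Lambda(\rho,\lambda)-\log\mathbb E\,e^{-\alpha\xi/\lambda},\qquad E_0(\rho)=\inf_{\lambda>0}\Psi(\rho,\lambda), \tag{6}$$

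$$E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},\qquad E_{sp}(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}, \tag{7}$$

$$E_u(R)=\inf_{Q,Q_E}\Big\{\frac{D(Q\|F)}{n_c}+D(Q_E\|F_E)+S(R;Q,\mathbb E_{Q_E}\xi)\Big\}. \tag{8}$$

Under PP we use these definitions with $\xi\equiv\bar P$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Fix a law $Q$ and $P>0$. For each $\rho\ge0$, the equation $\mathbb E_Q\,p=P$ has a unique solution $\lambda(\rho)$, which attains the infimum in (5). Let $r(\rho)=\mathbb E_Q\log x$ at this level. Both $\lambda(\rho)$ and $r(\rho)$ are continuous and strictly decreasing, and $r(\infty)=0$. The function $G$ is concave in $\rho$ with derivative $r$. At $\lambda=\lambda(\rho_0)$,*

$$S(r(\rho_0);Q,P)=G(\rho_0;Q,P)-\rho_0r(\rho_0)=\max_{\rho\ge0}\Big\{\frac{\alpha P}{\lambda}-\mathbb E_Q\log(1+\rho L)\Big\}. \tag{9}$$

**Lemma 2.** *For $\rho\ge0$,*

$$E_0(\rho)=\inf_{Q,Q_E}\Big\{\frac{D(Q\|F)}{n_c}+D(Q_E\|F_E)+G(\rho;Q,\mathbb E_{Q_E}\xi)\Big\}=\inf_{R>0}\{E_u(R)+\rho R\}. \tag{10}$$

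*The function $E_0$ is concave, and $E_0(\rho)<\rho\mathbf C$ for $\rho>0$. On $(0,\infty)$, $E_{sp}$ is the lower convex envelope of $E_u$.*

Hence the left derivative $E_0'(\rho^-)$ is smaller than $\mathbf C$ for every $\rho>0$. The *critical rate* is $R_{\rm cr}=E_0'(1^-)$, and $E_r(R)=E_{sp}(R)$ for $R\ge R_{\rm cr}$.

## III. Peak Power Constrained Transmitter

In this section $\xi\equiv\bar P$ and $0<R<\mathbf C$.

**Theorem 1.** *For every fading law,*

$$E_r(R)\le\underline E_p(R)\le\overline E_{nc}(R)\le E_u(R).$$

*Moreover, $E_p(R)=E_{nc}(R)=E_r(R)$ in each of the following cases.*

1. *$R>E_0'((1/n_c)^-)$. For $n_c=1$, this is every $R>R_{\rm cr}$.*
2. *$R>R_{\rm cr}$, and $\log g$ has a log-concave density.*

**Theorem 2.** *Let $F$ have finite support, with largest point $g_{\max}$.*

1. *If $E_u(R)>E_{sp}(R)$, then $\overline E_p(R)<E_u(R)$.*
2. *If $E_u(R)\le0.6R^2/(\bar Pg_{\max})$, then $E_{nc}(R)=E_u(R)$.*

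*Proof.* See Appendix C for both theorems.

### A. Discussion of Results

The second case of Theorem 1 includes Rayleigh, Nakagami, Weibull and log-normal fading.

For finitely many states and $R\ge R_{\rm cr}$, the theorems give an exact criterion. Causal codes attain $E_u(R)$ if and only if $E_u$ touches its convex envelope at $R$. When both hypotheses of Theorem 2 hold, advance knowledge of the gains strictly increases the exponent, although it does not change the capacity. Section VII gives such a channel.

## IV. Average Power Constrained Transmitter

Let $\rho_a$ be the largest $\rho\in(0,1]$ with

$$G(\rho;F,\bar P)\le-\frac1{n_c}\log\mathbb P[g=0].$$

In particular, $\rho_a=1$ whenever $\mathbb P[g=0]=0$. Let $r(\cdot)$ be as in Lemma 1 for $(F,\bar P)$.

**Theorem 3.** *For every fading law and $r(\rho_a)\le R<\mathbf C$,*

$$E_a(R)=S(R;F,\bar P).$$

*The upper bound holds for all $R>0$, even with non-causal CSIT.*

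*Proof.* See Appendix D.

### A. Discussion of Results

No divergence term appears here. At these rates the channel is as reliable as if the empirical law of the gains were guaranteed to be $F$. The transmitter raises its water level after a bad stretch, and bad stretches are too rare to affect the expected energy.

This is very different from PP. There, any law $Q$ whose water-filling capacity is at most $R$ gives $\overline E_p(R)\le D(Q\|F)/n_c$. Under Rayleigh fading, the PP exponent therefore vanishes as $n_c$ grows, while the exponent in Theorem 3 does not change.

## V. Energy Harvesting Transmitter

### A. Buffer-Driven Water-Filling Scheme

Fix $\rho\in(0,1]$ and put $t=\log n$. Cut the codeword into epochs of $\ell=n_c\lceil\sqrt n\rceil$ slots, the last possibly shorter. Put $d=2\ell t^3$ and define a price

$$\nu(A)=\max\{t^{-2},\ t-t^{-4}\lfloor A/d\rfloor\},\qquad A\ge0. \tag{11}$$

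The codebook entries $U_i(m)$ are i.i.d. $\mathcal{CN}(0,1)$ variables conditioned on $|U_i(m)|^2\le t$. Let $A_k$ be the sum of $\min(\xi_i,t)-|X_i|^2$ over the slots before epoch $k$, and set $\lambda_k=1/\nu(A_k)$. If $A_k<d$, the transmitter is silent in epoch $k$. Otherwise it sends

$$X_i=\sqrt{p(\rho,\lambda_k,g_i)}\;U_i(m).$$

The receiver does not know the levels. There are only $e^{o(n)}$ possible level sequences, and it searches over all of them.

**Theorem 4.** *For every fading law, every arrival law and $0<R<\mathbf C$,*

$$E_r(R)\le\underline E_e(R)\le\overline E_e(R)\le E_{sp}(R).$$

*The upper bound holds even if both ends know all gains and arrivals in advance. In particular, for $R\ge R_{\rm cr}$,*

$$E_e(R)=\max_{0\le\rho\le1}\ \inf_{\lambda>0}\left\{-\frac1{n_c}\log\mathbb E\left[\Big(\frac{1+\rho L}{x^{\rho}}\Big)^{n_c}\right]-\log\mathbb E\Big[e^{-\frac{\rho\xi}{(1+\rho)\lambda}}\Big]-\rho R\right\}.$$

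*Under Rayleigh fading with $n_c\ge2$, we have $R_{\rm cr}\le\frac{3}{2(n_c-1)}$ for every arrival law.*

*Proof.* See Appendix E.

### B. Discussion of Results

The scheme does not use $F$ or $F_E$, and it never computes the minimizing $\lambda$. Every level earns at least $E_0(\rho)$ per slot once energy is charged at the price $\alpha/\lambda$. Because the price is a function of the buffer, the charges telescope.

The converse uses two phases, with energy more valuable in the first. A harvesting transmitter cannot borrow from the second phase, and this turns $E_u$ into its convex envelope. A PP transmitter can borrow, which is why Theorem 1 needs conditions and Theorem 4 does not.

## VI. Moderate Deviation Constants

We use the setting of [20], [21]. Evaluate $x$ and $L$ at $\lambda_0$, let $\sigma_E^2=\operatorname{Var}\xi$, and define

$$V_a=\mathbb E[1-x^{-2}],\qquad V_p=V_a+n_c\operatorname{Var}[\log x-L],\qquad V_e=V_p+\frac{\sigma_E^2}{\lambda_0^2}. \tag{12}$$

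**Theorem 5.** *Let $a_n>0$ satisfy $a_n\to0$ and $na_n^2\to\infty$. Under EH assume $\sigma_E^2<\infty$. Under AP assume $na_n^2/\log n\to\infty$. Then, for $s\in\{p,a,e\}$,*

$$\lim_{n\to\infty}\frac{1}{na_n^2}\log\epsilon_s^*\big(n,\lceil e^{n(\mathbf C-a_n)}\rceil\big)=-\frac1{2V_s}.$$

*Proof.* See Appendix F.

This disagrees with [1]. Theorem 4 there, read as a statement about the constant, places the PP and AP constants between

$$V'_{\rm BF}=\mathbb EL+n_c\operatorname{Var}[\log x]+\operatorname{Var}L\quad\text{and}\quad V_{\rm BF}=V_a+n_c\operatorname{Var}[\log x]+\operatorname{Var}L.$$

Both $L$ and $\log x-L$ are non-decreasing in $g$, so $\operatorname{Var}[\log x]\ge\operatorname{Var}[\log x-L]+\operatorname{Var}L$. For non-constant fading, it follows that $V_p<V_{\rm BF}$, and that $V_p<V'_{\rm BF}$ when $n_c$ is large.

For such fading, the rate upper bounds in [1, Theorems 1 and 2] also cannot hold for all $\epsilon$. Letting $\epsilon\to0$ slowly in either bound would force $V_p\ge V_{\rm BF}$. The converse in [1] approximates two dependent sums by independent Gaussians, and so misses the cancellation between $\log x$ and $L$.

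## VII. Numerical Examples

### A. Non-Energy Harvesting Transmitter

Let $g$ be $0$ or $1$ with equal probability. Take $\bar P=0.1$, $R=0.07$ and $n_c\ge400$. Then $\mathbf C=\frac12\log1.2\approx0.0912$.

Letting $\lambda\to\infty$ in (6) and using Lemma 2 gives $E_0(\rho)\le\min\{\rho\mathbf C,(\log2)/n_c\}$. Hence $R_{\rm cr}<R$, and

$$E_{sp}(R)\le\Big(1-\frac R{\mathbf C}\Big)\frac{\log2}{n_c}<\frac{0.161}{n_c}.$$

A causal PP transmitter may send an ordinary Gaussian codeword of power $0.5$ over the first $\lfloor0.2B\rfloor$ blocks with $g=1$. The probability of having too few such blocks has exponent $D(0.2\|0.5)/n_c>0.19/n_c$. Gallager's bound [5] with $\rho=0.1$ gives decoding errors an exponent of at least

$$0.2\times0.1\times\big(\log(1+0.5/1.1)-0.35\big)>4.9\times10^{-4}>0.19/n_c.$$

Thus $E_u(R)\ge0.19/n_c>E_{sp}(R)$. A law close to the point mass at $0$ also gives $E_u(R)\le(\log2)/n_c<0.6R^2/\bar P$. Both parts of Theorem 2 apply. Writing $E_e$ for the exponent with constant arrivals $\bar P$, we obtain

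$$E_e(R)<\underline E_p(R)\le\overline E_p(R)<E_{nc}(R).$$

These three transmitters have the same total energy and the same capacity, yet their exponents differ.

For $n_c=400$ this channel has $V_a\approx0.153$ and $V_p\approx0.177$, whereas $V'_{\rm BF}\approx3.41$.

### B. Energy Harvesting Transmitter

The Rayleigh example in [1] has $n_c=20$, $\bar P=17$ and $\mathbb Eg=2.25$. Its capacity exceeds $\mathbb E\log(\bar Pg)>3.06$ nats, while $R_{\rm cr}\le3/38<0.08$ nats. Theorem 4 therefore gives the exact exponent on more than $97\%$ of the interval $(0,\mathbf C)$, for any arrival law with this mean.

## VIII. Conclusion

We have determined the high-rate reliability function of the block fading channel with causal CSIT under peak, average and harvesting constraints. We have also found the moderate deviation constants under the conditions of Theorem 5. Three questions remain open: the exponents at rates below the stated intervals, the exact causal PP exponent where $E_u$ exceeds its convex envelope, and AP moderate deviations with $na_n^2=O(\log n)$.

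## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $p$ is continuous, and it increases strictly in both $\rho$ and $\lambda$ wherever it is positive. Also, $\mathbb E_Q\,p$ runs from $0$ to $\infty$ with $\lambda$. This gives existence and uniqueness of $\lambda(\rho)$, and continuity and strict monotonicity of $\lambda(\rho)$ and $r(\rho)$. By (4), $P\ge(1+\rho)\mathbb E_Q(\lambda(\rho)-1/g)^+$. Hence $\lambda(\infty)g\le1$ almost surely, and $r(\infty)=0$.

The $\lambda$-derivative of the expression defining $G$ is $\alpha(\mathbb E_Q\,p-P)/\lambda^2$. So $\lambda(\rho)$ minimizes it.

Now fix $\lambda=\lambda(\rho_0)$ and let $J(\rho)=\alpha P/\lambda-\mathbb E_Q\log(1+\rho L)$. Then

$$J'(\rho)=\frac{P-\mathbb E_Q\,p(\rho,\lambda,g)}{\lambda(1+\rho)^2},$$

so $J$ is largest at $\rho_0$. Therefore

$$G(\rho)\le J(\rho)+\rho r(\rho_0)\le J(\rho_0)+\rho r(\rho_0),$$

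with equality at $\rho_0$. Thus $G$ is concave with continuous supergradient $r$, and (9) follows. ∎

*Proof of Lemma 2.* The Gibbs variational formula gives

$$\Psi(\rho,\lambda)=\min_{Q,Q_E}\Big\{\frac{D(Q\|F)}{n_c}+D(Q_E\|F_E)+\mathbb E_Q\varphi+\frac{\alpha\,\mathbb E_{Q_E}\xi}{\lambda}\Big\}.$$

The minimizers are $dQ\propto e^{-n_c\varphi}dF$ and $dQ_E\propto e^{-\alpha\xi/\lambda}dF_E$, and both have finite positive means. Taking the infimum over $\lambda$ gives the first equality in (10). The second holds because $G(\rho)=\min_{R>0}\{S(R)+\rho R\}$ by (9).

As an infimum of concave functions, $E_0$ is concave. For $\rho>0$, Lemma 1 gives $E_0(\rho)\le G(\rho;F,\bar P)<\rho\mathbf C$.

Finally, $E_u$ is finite and non-negative on $(0,\infty)$, and it vanishes for $R\ge\mathbf C$. Its convex envelope therefore has a supporting line of slope $-\rho\le0$ at each point. By (10), the envelope is $E_{sp}$. ∎

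## Appendix B: Coding Lemmas

From here on, all phases and epochs consist of whole blocks.

### A. Random Coding with an Adaptive Water Level

Fix $\rho\in(0,1]$ and draw the entries $U_i(m)$ i.i.d. $\mathcal{CN}(0,1)$. A *schedule* assigns to each slot either a level $\lambda$ or silence. At level $\lambda$, the input is $X_i=\sqrt{p(\rho,\lambda,g_i)}\,U_i(m)$, and we define

$$\kappa(X,y)=\Big[\tfrac1\pi\,e^{-|y-\sqrt{g_i}X|^2+\alpha|X|^2/\lambda}\Big]^{\frac1{1+\rho}},\qquad \iota_i=\log\frac{\kappa(X_i,Y_i)}{\bar\kappa(Y_i)}.$$

Here $\bar\kappa(y)$ is the mean of $\kappa(X_i,y)$ over $U_i$. In a silent slot, $X_i=\iota_i=0$. The decoder maximizes $\iota=\sum_i\iota_i$ over all messages and over a fixed list of $N$ schedules.

**Lemma 3.** *(a) At a fixed level $\lambda$, the transmitted symbol satisfies*

$$\mathbb E\big[e^{-\rho\iota_i+\alpha|X_i|^2/\lambda}\,\big|\,g_i\big]=e^{-\varphi(\rho,\lambda,g_i)}. \tag{13}$$

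*If $U_i$ is conditioned on $|U_i|^2\le\log n$, and $\bar\kappa$ is defined with that distribution, the left side is at most $(1-1/n)^{-2}e^{-\varphi}$.*

*(b) Let the transmitter choose its schedule from the list as a function of its own codeword, the gains and the arrivals. Let $\mathcal G$ be an event in these variables on which the prescribed inputs are actually sent. Then the error probability, averaged over the codebook, is at most*

$$\mathbb P[\mathcal G^c]+(MN)^\rho\,\mathbb E[e^{-\rho\iota}\mathbf 1_{\mathcal G}], \tag{14}$$

*where $\iota$ belongs to the true message and schedule.*

*Proof.* (a) The channel density multiplied by $e^{\alpha|X|^2/\lambda}$ is $\kappa^{1+\rho}$. So the left side of (13) equals $\int\bar\kappa(y)^{1+\rho}dy$. If $x=1$, this is $1$.

Otherwise put $v=1+\rho L$. Then $\sqrt{g_i}X_i$ has variance $(1+\rho)^2(x-1)/v$, and completing the square gives

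$$\bar\kappa(y)=\frac1x\Big[\tfrac1\pi\,e^{-|y|^2/(vx)}\Big]^{\frac1{1+\rho}}.$$

The integral is therefore $vx^{-\rho}=e^{-\varphi}$. Conditioning on an event of probability $1-1/n$ multiplies $\bar\kappa$ by at most $(1-1/n)^{-1}$.

(b) Condition on the true codeword, the gains, the arrivals and the outputs. For any other message and any fixed schedule, the metric $\iota'$ satisfies $\mathbb Ee^{\iota'}=1$. By Markov's inequality and the union bound, the conditional error probability is at most $\min\{1,MNe^{-\iota}\}\le(MNe^{-\iota})^\rho$. ∎

### B. Sphere Packing

**Lemma 4.** *For each $K\ge1$ there is a constant $c$ with the following property. Let $x_i\ge1$ and $L_i=1-1/x_i$ satisfy $\sum_iL_i\ge n/K$. Consider $M$ codewords for the channel $Y_i=s_i+Z_i$, each satisfying $\sum_i|s_i|^2/x_i\le T$, where $T\le Kn$. If $\log M\ge\sum_i\log x_i+c\sqrt n$, then the average error probability is at least*

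$$\frac12\exp\Big\{-\max_{0\le\rho\le K^2}\Big[\alpha T-\sum_i\log(1+\rho L_i)+c\rho\sqrt n\Big]\Big\}. \tag{15}$$

*Proof.* Fix a codeword $m$, with output distribution $\mathbb P_m$. Put $t_i=|s_i|^2/x_i$ and $v_i=1+\rho L_i$. Define

$$\mathbb V_m=\prod_i\mathcal{CN}\Big(\frac{v_is_i}{1+\rho},v_i\Big),\qquad \mathbb Q_\rho=\prod_i\mathcal{CN}(0,v_ix_i),\qquad \Delta(\rho)=\sum_i\Big[\frac{v_it_i}{(1+\rho)^2}-L_i\Big].$$

The formula for the divergence between Gaussians gives

$$D(\mathbb V_m\|\mathbb Q_\rho)=\sum_i\log x_i+\Delta(\rho),\qquad D(\mathbb V_m\|\mathbb P_m)=\alpha\sum_it_i-\sum_i\log v_i-\rho\Delta(\rho).$$

Under $\mathbb V_m$, the two log-likelihood ratios have variances

$$\sum_i\Big[L_i^2+\frac{2v_it_i}{(1+\rho)^2x_i}\Big]\le3Kn,\qquad \sum_i\Big[\rho^2L_i^2+\frac{2\alpha^2v_it_i}{x_i}\Big]\le3K\rho^2n.$$

We have $\Delta(K^2)<0$ and $|\Delta'|\le2Kn$. Divide $[0,K^2]$ into $\lceil\sqrt n\rceil$ equal steps, and let $\rho=\rho_m$ be the first grid point with $\Delta(\rho)\le0$. Then either $\rho=0$ or $\Delta(\rho)\ge-2K^3\sqrt n$.

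Put $z=\sqrt{24Kn}$, and let $\mathcal D_m$ be the decoding sets. Chebyshev's inequality gives

$$\mathbb V_m(\mathcal D_m)\le\tfrac18+e^{\sum_i\log x_i+z}\,\mathbb Q_{\rho_m}(\mathcal D_m).$$

The sets $\mathcal D_m$ are disjoint, so $\sum_m\mathbb Q_{\rho_m}(\mathcal D_m)\le\lceil\sqrt n\rceil+1$. For $c$ large enough, the average of $\mathbb V_m(\mathcal D_m^c)$ is therefore at least $3/4$. A second use of Chebyshev's inequality gives

$$\mathbb P_m(\mathcal D_m^c)\ge e^{-D(\mathbb V_m\|\mathbb P_m)-\rho_mz}\big(\mathbb V_m(\mathcal D_m^c)-\tfrac18\big)^+.$$

For $c\ge2K^3+\sqrt{24K}$, the exponential here is at least the one in (15). Averaging over $m$ completes the proof. ∎

We apply Lemma 4 conditionally on the gains, with $s_i=\sqrt{g_i}X_i$ and $x_i$ as in (2). Then

$$|s_i|^2/x_i\le|X_i|^2/\lambda. \tag{16}$$

Split the codeword into two consecutive phases of $\tau_jB+O(1)$ blocks, where $\tau_1+\tau_2=1$. One phase may be empty. Let $W_j$ be the energy used in phase $j$.

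**Lemma 5.** *Fix laws $Q_j$, powers $P_j>0$, rates $R_j>0$ with $\tau_1R_1+\tau_2R_2\le R$, and $\eta>0$. There are levels $\lambda_j$, each depending only on $(Q_j,P_j,R_j,\eta)$, and sets $\mathcal T_j$ of phase-$j$ gain sequences, with two properties.*

1. *The probability of $\mathcal T_j$ under $Q_j$ tends to one.*
2. *Suppose the gains lie in $\mathcal T_1\times\mathcal T_2$, and $e^{nR-o(n)}$ messages satisfy*

$$\frac{W_1}{\lambda_1}+\frac{W_2}{\lambda_2}\le n\Big(\frac{\tau_1P_1}{\lambda_1}+\frac{\tau_2P_2}{\lambda_2}\Big)+o(n). \tag{17}$$

*Then, for large $n$, the conditional average error probability of these messages is at least $\exp\{-n[\sum_j\tau_jS(R_j;Q_j,P_j)+\eta]\}$.*

*Proof.* The function $S$ is continuous in $R>0$, and it vanishes for $R\ge r(0)$. By (9), there is a level $\lambda_j$ at which $\mathbb E_{Q_j}\log x<R_j$, $\mathbb E_{Q_j}L>0$, and

$$\max_{\rho\ge0}\{\alpha P_j/\lambda_j-\mathbb E_{Q_j}\log(1+\rho L)\}\le S(R_j;Q_j,P_j)+\eta/2.$$

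Fix a large $K$. Let $\mathcal T_j$ require the averages of $\log x$, $L$ and $\log(1+\rho L)$, for all $\rho\le K^2$, to be within a slowly vanishing tolerance of their $Q_j$-means. The last function is 1-Lipschitz in $\rho$, so the first property follows from the weak law of large numbers. The second follows from (16) and Lemma 4, with $T$ equal to the right side of (17). ∎

We also use the standard change of measure, which follows from the data processing inequality:

$$Q^{\otimes k}(\mathcal T)\to1\quad\Longrightarrow\quad F^{\otimes k}(\mathcal T)\ge e^{-kD(Q\|F)-o(k)}. \tag{18}$$

Finally, expanding $\log(1+\rho L)=\log(1-\alpha/x)-\log(1-\alpha)$ in powers of $\alpha$ gives

$$\log(1+\rho L)\ge\alpha L+\tfrac12\alpha^2(1-x^{-2}). \tag{19}$$

## Appendix C: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

An EH code for constant arrivals satisfies PP, so the lower bound follows from Appendix E-A. The upper bound follows from (18) and Lemma 5 with one phase.

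For the equalities, put $\rho_1=1/n_c$ in the first case and $\rho_1=1$ in the second. Let $dQ_{\rho,\lambda}\propto e^{-n_c\varphi}dF$, and define

$$\Pi(\rho,\lambda)=\mathbb E_{Q_{\rho,\lambda}}p=\lambda\,\frac{\mathbb E[(p/\lambda)e^{-n_c\varphi}]}{\mathbb E[e^{-n_c\varphi}]}.$$

By (4), $\partial\Psi/\partial\lambda=\alpha(\Pi-\bar P)/\lambda^2$. We claim that for each $0\le\rho<\rho_1$ there is $\beta>0$ such that $\lambda^{-\beta}\Pi$ is non-decreasing in $\lambda$.

- In the first case, take $\beta=1-n_c\rho$. By (4), $0\le\lambda\,\partial\varphi/\partial\lambda\le\rho$. Hence $\lambda^{n_c\rho}e^{-n_c\varphi}$ is non-decreasing, as is $p/\lambda$, while the denominator is non-increasing.
- In the second case, take $\beta=1$. Both $p/\lambda$ and $\varphi$ depend on $(\lambda,g)$ only through $y=\log(\lambda g)$. If $f$ is the density of $\log g$, the tilted density of $y$ is proportional to $f(y-\log\lambda)e^{-n_c\varphi}$. By log-concavity, this family has a monotone likelihood ratio in $\lambda$. So the mean of the non-decreasing function $p/\lambda$ is non-decreasing.

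The function $\Pi$ is continuous, tends to $0$ with $\lambda$, and is positive for large $\lambda$. By the claim, it crosses $\bar P$ exactly once. The crossing level is continuous in $\rho$ and minimizes $\Psi(\rho,\cdot)$.

Let $Q_\rho$ be the tilted law at that level, and let $R(\rho)=\mathbb E_{Q_\rho}\log x$. The level is also the $\lambda(\rho)$ of Lemma 1 for $(Q_\rho,\bar P)$. By the Gibbs formula and (9),

$$E_0(\rho)-\rho R(\rho)=\frac{D(Q_\rho\|F)}{n_c}+S(R(\rho);Q_\rho,\bar P)\ge E_u(R(\rho)).$$

So $E_r=E_u$ at the rate $R(\rho)$. With (10), the same display shows that $R(\rho)$ is a supergradient of $E_0$ at $\rho$. It is continuous, equals $\mathbf C$ at $\rho=0$, and tends to $E_0'(\rho_1^-)$ as $\rho\uparrow\rho_1$. It therefore takes every value in the required interval. ∎

### B. Proof of Theorem 2, Part 1

Extend (5) to all distributions on the support of $F$, including the point mass $\delta_0$ when $0$ is in the support, and to $P=0$. In these degenerate cases $G=0$.

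The function $G$ is jointly continuous in $(\rho,Q,P)$. At non-degenerate points its minimizing level is continuous. At degenerate points it is zero, non-negative and upper semicontinuous. Taking $\lambda=1/g_{\max}$ shows that $G\le Pg_{\max}$. Hence all maximizations over $\rho$ below may be restricted to a compact interval, and their values are continuous in $(Q,P)$.

For $\rho>0$ and $Q\ne\delta_0$, the function $G$ is strictly concave in $P$, because its slope $\alpha/\lambda$ is strictly decreasing. Write

$$f_Q(\rho)=D(Q\|F)/n_c+G(\rho;Q,\bar P)-\rho R,$$

and let $Q^*$ minimize $\max_\rho f_Q(\rho)$. The minimum is $E_u(R)$.

*Step 1: $S(R;Q^*,\bar P)>0$.* Suppose not. Then $Q^*\ne F$. Along $Q_\theta=(1-\theta)Q^*+\theta F$, the divergence falls by at least $\theta D(Q^*\|F)$. So it is enough to show that $S(R;Q_\theta,\bar P)=O(\theta^2)$.

If $Q^*\ne\delta_0$, use its water-filling level in (5). At that level $\mathbb E_{Q^*}\log x\le R$, and (19) gives

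$$G(\rho;Q_\theta,\bar P)-\rho R\le-\tfrac12\alpha^2\,\mathbb E_{Q^*}[1-x^{-2}]+O(\theta\rho).$$

The maximum of the right side over bounded $\rho$ is $O(\theta^2)$. If $Q^*=\delta_0$, any level $\lambda>\bar P/R$ shows that $S(R;Q_\theta,\bar P)=0$ for small $\theta$.

*Step 2: a second law.* By Lemma 1, $f_{Q^*}$ has a unique maximizer $\rho^*>0$. Since $E_0(\rho^*)-\rho^*R\le E_{sp}(R)<E_u(R)$, equation (10) gives a law $Q'$ with $f_{Q'}(\rho^*)<E_u(R)$.

Near $\rho^*$, the function $f_{Q'}$ stays a fixed amount below $E_u(R)$. Away from $\rho^*$, the function $f_{Q^*}$ does, and $f_{Q'}$ is bounded above. We can therefore fix a small $\tau>0$ with

$$\max_\rho\{(1-\tau)f_{Q^*}(\rho)+\tau f_{Q'}(\rho)\}<E_u(R). \tag{20}$$

*Step 3: every energy split loses.* For $u_1,u_2\ge0$ and $Q\in\{Q^*,Q'\}$, define

$$\begin{aligned}\Gamma(u_1,u_2,Q)={}&\frac{(1-\tau)D(Q^*\|F)+\tau D(Q\|F)}{n_c}\\&+\max_\rho\Big\{(1-\tau)G\Big(\rho;Q^*,\frac{u_1}{1-\tau}\Big)+\tau G\Big(\rho;Q,\frac{u_2}\tau\Big)-\rho R\Big\}.\end{aligned}$$

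Suppose $u_1+u_2=\bar P$. If $u_2=\tau\bar P$, then $\Gamma(u_1,u_2,Q')<E_u(R)$ by (20). For any other split, $\Gamma(u_1,u_2,Q^*)<E_u(R)$. This follows from strict concavity in $P$ if the maximizing $\rho$ is positive, and from Step 1 if it is zero.

By compactness, there are $\gamma>0$ and a finite partition of $[0,\bar P]$ into cells $[u^-,u^+]$ such that each cell has a law $Q\in\{Q^*,Q'\}$ with

$$\Gamma(u^+,\bar P-u^-,Q)\le E_u(R)-\gamma.$$

For such a cell, take the phases

$$(\tau_1,Q_1,P_1)=\Big(1-\tau,\ Q^*,\ \frac{u^+}{1-\tau}\Big),\qquad(\tau_2,Q_2,P_2)=\Big(\tau,\ Q,\ \frac{\bar P-u^-}{\tau}\Big).$$

Let $R_j$ be the rate $r(\rho)$ of phase $j$ at the maximizing $\rho$. Then $\sum_j\tau_jR_j\le R$, with equality if $\rho>0$. By (9), the maximum in $\Gamma$ equals $\sum_j\tau_jS(R_j;Q_j,P_j)$. Apply Lemma 5 to each cell with $\eta=\gamma/2$.

*Step 4: causality.* Intersect the finitely many first-phase sets $\mathcal T_1$. The intersection still has $Q^*$-probability tending to one.

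For a causal code, $W_1$ depends only on the message and the first-phase gains. So for each sequence in the intersection, some cell contains $W_1/n$ for a fixed fraction of the messages. By PP, these messages satisfy (17) whatever the later gains are. Require the later gains to lie in the set $\mathcal T_2$ of that cell. Lemma 5 and (18) then give $\overline E_p(R)\le E_u(R)-\gamma/2$. ∎

### C. Proof of Theorem 2, Part 2

Let the gains have empirical distribution $Q$. Both ends can order the blocks so that every initial segment contains each gain in proportion $Q$, up to $O(1)$ blocks. Run the scheme of Section V-A in this order, with $\xi\equiv\bar P$. The resulting input satisfies PP.

The proof in Appendix E-A now applies conditionally on the gains. In it, $\Psi(\rho,\lambda_k)$ is replaced by $\alpha\bar P/\lambda_k+\mathbb E_Q\varphi$, which is at least $G(\rho;Q,\bar P)$. The rounding costs $O(\log t)$ per epoch, uniformly in $Q$. Summing over the polynomially many types gives

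$$\underline E_{nc}(R)\ge\min_Q\max_{0\le\rho\le1}f_Q(\rho).$$

If $f_Q$ attains its overall maximum in $[0,1]$, the inner maximum is at least $E_u(R)$. Otherwise $r(1)>R$. At the level $\lambda(1)$, we then have

$$f_Q(1)\ge G(1)-r(1)=\mathbb E_Q\Big[\frac{2L}{1+L}-\log(1+L)\Big]\ge(1-\log2)\,\mathbb E_QL,$$

because the integrand is concave on $[0,1]$.

By (4), $\bar P\ge2\mathbb E_Q[x-1]/g_{\max}$. Also $(\log x)^2\le(x-1)L$. The Cauchy–Schwarz inequality gives $R^2\le\frac12\bar Pg_{\max}\mathbb E_QL$. Hence $f_Q(1)\ge0.6R^2/(\bar Pg_{\max})\ge E_u(R)$. Theorem 1 supplies the matching upper bound. ∎

## Appendix D: Proof of Theorem 3

### A. Lower Bound on the Exponent

We include a parameter $a$ so that the argument also serves Theorem 5. For Theorem 3, $a=1$ and $0<\rho<\rho_a$.

Write $G=G(\rho;F,\bar P)$ and $\lambda=\lambda(\rho)$. Choose a level $\lambda^+$ with

$$\Lambda(\rho,\lambda^+)\ge G. \tag{21}$$

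This is possible because $\Lambda(\rho,\infty)=-\frac1{n_c}\log\mathbb P[g=0]>G$.

*Scheme.* Fix an integer $K$ and draw $2M$ Gaussian codewords. The transmitter is silent for $n_0=na/K+O(1)$ slots. The remaining slots form $K$ epochs of nearly equal lengths $\ell_k$. For epoch $k$, compute at level $\lambda$ the quantity

$$\Theta_k=\sum_{i\in\text{epoch }k}\big[\varphi(\rho,\lambda,g_i)+\alpha|X_i|^2/\lambda\big].$$

Its mean is $\ell_kG$. Call the epoch *bad* if $\Theta_k<\ell_kG-\rho na/K^2$. The transmitter uses level $\lambda$ up to and including the first bad epoch, and level $\lambda^+$ afterwards. There are $K$ schedules.

For independent non-negative variables $\zeta_b$, it is shown in [22] that

$$\mathbb P\Big[\sum_b(\zeta_b-\mathbb E\zeta_b)\le-z\Big]\le\exp\Big(-\frac{z^2}{2\sum_b\mathbb E\zeta_b^2}\Big).$$

The block sums in $\Theta_k$ have second moments $O(\rho^2)$. So there is $c>0$, independent of $K$, $\rho$ and $a$, such that

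$$\mathbb P[\Theta_k<\ell_kG-\theta\rho na]\le e^{-c\theta^2Kna^2}\qquad\text{for all }\theta>0. \tag{22}$$

*Error probability.* Let $\mathcal G$ be the event that $\Theta_k\ge\ell_kG-K^{-1/4}\rho na$ for every $k$. Suppose $\mathcal G$ holds and level $\lambda$ is used in exactly $j$ epochs. Then

$$\sum_{k\le j}\Theta_k\ge G\sum_{k\le j}\ell_k-2K^{-1/4}\rho na.$$

By (13), $\exp(-\rho\sum\iota_i+\sum\Theta_k)$ has mean one when the sums run over the first $j$ epochs at level $\lambda$. By (13) and (21), each later epoch contributes a factor at most $e^{-\ell_kG}$ to the mean of $e^{-\rho\iota}$. Summing over $j$ in (14) bounds the error probability by

$$Ke^{-c\sqrt Kna^2}+K(2KM)^\rho\exp\{-(n-n_0)G+2K^{-1/4}\rho na\}. \tag{23}$$

*Power constraint.* Given a codeword, the expected energy spent at level $\lambda$ is at most $\bar P\sum_{i>n_0}|U_i|^2$. In probability, this is $(n-n_0)\bar P+O(\sqrt n)$. By (22), a bad epoch has probability $o(a)$, so the energy spent at level $\lambda^+$ has mean $o(na)$. Each codeword therefore satisfies AP with probability tending to one.

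With probability at least $1/2$, a given message satisfies AP and has error probability at most four times (23). Some codebook contains $M$ such messages, and we keep only those. Letting $K\to\infty$ gives $\underline E_a(R)\ge G-\rho R$. For $R\ge r(\rho_a)$, the supremum over $\rho<\rho_a$ is $S(R;F,\bar P)$.

### B. Upper Bound on the Exponent

Fix $P>\bar P$ and put $\delta=1-\bar P/P$. By Markov's inequality, the total energy is at most $nP$ with probability at least $\delta$ over messages and gains. Hence, with probability at least $\delta/2$ over the gains, at least $\delta M/2$ messages use energy at most $nP$.

Apply Lemma 5 with one phase and $Q_1=F$. The set $\mathcal T_1$ has probability tending to one, so $\overline E_a(R)\le S(R;F,P)$.

Now let $P\downarrow\bar P$. By (9) there is a level $\lambda$ with $\mathbb E\log x\le R$ at which the last expression in (9) equals $S(R;F,\bar P)$. Using it in (5) gives $S(R;F,P)\le S(R;F,\bar P)+(P-\bar P)/\lambda$. Causality was not used. ∎

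## Appendix E: Proof of Theorem 4

### A. Lower Bound on the Exponent

Use the scheme of Section V-A and the decoder of Appendix B. Since $\lambda_k\le t^2$, we have $|X_i|^2\le2t^3$. An active epoch thus spends at most $d\le A_k$, so EH always holds. The number of schedules is

$$N\le(t^5+2)^{\lceil n/\ell\rceil}=e^{o(n)}.$$

Let $\ell_k$ be the length of epoch $k$, and put $\Delta_k=A_{k+1}-A_k$. Then $|\Delta_k|\le2t^3\ell_k\le d$, so $\nu$ changes by at most $t^{-4}$ between $A_k$ and $A_{k+1}$. Also $A_1=0$ and $0\le A_k\le nt$. On every sample path,

$$\sum_k\frac{\Delta_k}{\lambda_k}\le\int_0^{nt}\nu(A)\,dA+t^{-4}\sum_k|\Delta_k|\le td(t^5+1)+\frac{3n}t=o(n). \tag{24}$$

Truncating the arrivals is harmless uniformly in the price. Indeed, for every $\mu>0$,

$$\mathbb Ee^{-\mu\min(\xi,t)}\le\mathbb Ee^{-\mu\xi}+e^{-\mu t}\,\mathbb P[\xi>t]\le\frac{\mathbb Ee^{-\mu\xi}}{\mathbb P[\xi\le t]}.$$

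Let $\iota^{(k)}$ be the metric accumulated in epoch $k$. The level $\lambda_k$ is determined by the earlier epochs. By Lemma 3(a),

$$\mathbb E\big[e^{-\rho\iota^{(k)}-\alpha\Delta_k/\lambda_k}\,\big|\,\text{earlier epochs}\big]\le e^{-\ell_k[\Psi(\rho,\lambda_k)-o(1)]}\le e^{-\ell_k[E_0(\rho)-o(1)]}, \tag{25}$$

with $o(1)$ uniform in $k$ and in the past. This also holds in a silent epoch, because there $\lambda_k=1/t$ and $\Lambda(\rho,1/t)\le\mathbb Eg/t$.

Iterating (25) and using (24) gives $\mathbb Ee^{-\rho\iota}\le e^{-nE_0(\rho)+o(n)}$. By (14), some codebook has error probability at most $e^{-n[E_0(\rho)-\rho R]+o(n)}$.

### B. Upper Bound on the Exponent

Choose weights $\tau_j$ and rates $R_j>0$ with $\tau_1R_1+\tau_2R_2=R$. Choose gain laws $Q_j$, and arrival laws $Q_{E,j}$ with means $P_j$. Take the levels from Lemma 5, and label the phases so that $\lambda_1\le\lambda_2$.

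Let $\Xi_j$ be the energy harvested in phase $j$. The EH constraint gives $W_1\le\Xi_1$ and $W_1+W_2\le\Xi_1+\Xi_2$. Hence

$$\frac{W_1}{\lambda_1}+\frac{W_2}{\lambda_2}=\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)W_1+\frac{W_1+W_2}{\lambda_2}\le\frac{\Xi_1}{\lambda_1}+\frac{\Xi_2}{\lambda_2}.$$

Under $Q_{E,j}$, we have $\Xi_j\le n\tau_jP_j+o(n)$ with probability tending to one. Then (17) holds for every message. Condition on all gains and arrivals, and apply Lemma 5 and (18). Letting $\eta\to0$ gives

$$\overline E_e(R)\le\sum_j\tau_j\Big[\frac{D(Q_j\|F)}{n_c}+D(Q_{E,j}\|F_E)+S(R_j;Q_j,P_j)\Big].$$

The infimum of the right side is the convex envelope of $E_u$ at $R$. By Lemma 2, this is $E_{sp}(R)$.

### C. The Critical Rate under Rayleigh Fading

Fix $\mu>0$ and let $\lambda=\alpha/\mu$ vary with $\rho$. By (3) and (4), the total derivative of $\varphi$ in $\rho$ is $\log x$. The arrival term in $\Psi$ stays constant, so

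$$\frac{d}{d\rho}\Psi(\rho,\alpha/\mu)=\mathbb E_Q\log x,\qquad dQ\propto e^{-n_c\varphi}dF. \tag{26}$$

Under $Q$, the variable $y=\log(\lambda g)$ has density proportional to $\exp(y-be^y-n_c\varphi)$ for some $b>0$, and $\log x=y^+$. Put $w=2L/(1+L)$ and $q=n_c\rho(1+\rho)/2$. For $\rho\le1$, we have $n_c\,\partial\varphi/\partial y\ge qw$. Integration by parts against $1$ and against $y^+$ gives

$$q\,\mathbb E_Qw\le1,\qquad q\,\mathbb E_Q[y^+w]\le1+\mathbb E_Qy^+.$$

Also $y^+(1-w)\le w/2$, since $\log x\le x-1$. Combining these three inequalities gives $\mathbb E_Qy^+\le3/(2(q-1))$ whenever $q>1$.

Integrate (26) from $\rho$ to $1$ and take the infimum over $\mu$. This gives

$$E_0(1)-E_0(\rho)\le(1-\rho)\,\frac3{2(q-1)}.$$

Divide by $1-\rho$ and let $\rho\uparrow1$, so that $q\to n_c$. ∎

## Appendix F: Proof of Theorem 5

Write $a=a_n$ and $M=\lceil e^{n(\mathbf C-a)}\rceil$. The function

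$$h(\lambda)=\bar P/\lambda+\mathbb E[\log x-L]$$

has derivative $(\mathbb E[\lambda L]-\bar P)/\lambda^2$. So $h\ge h(\lambda_0)=\mathbf C$. When $\sigma_E^2<\infty$, Taylor expansion gives, uniformly for $\lambda$ near $\lambda_0$,

$$\Psi(\rho,\lambda)=\rho h(\lambda)-\frac{\rho^2}2\Big[\frac{2\bar P}\lambda-\mathbb EL^2+n_c\operatorname{Var}[\log x-L]+\frac{\sigma_E^2}{\lambda^2}\Big]+o(\rho^2).$$

The function $\alpha\bar P/\lambda+\mathbb E\varphi$ has the same expansion without the two variance terms. Since $\bar P/\lambda_0=\mathbb EL$, it follows that, as $\rho\to0$ and $\lambda\to\lambda_0$,

$$\Psi(\rho,\lambda)\ge\rho\mathbf C-\tfrac12\rho^2V_e-o(\rho^2),\qquad G(\rho;F,\bar P)\ge\rho\mathbf C-\tfrac12\rho^2V_a-o(\rho^2). \tag{27}$$

### A. Achievability

*AP.* Use Appendix D-A with $\rho=a/V_a$. As $\rho\to0$, the ratio $\Lambda(\rho,\lambda^+)/\rho$ tends to $\mathbb E[\log x-L]$ at level $\lambda^+$. This exceeds $\mathbf C$ for a large fixed $\lambda^+$, so (21) holds. Since $na^2/\log n\to\infty$, a bad epoch still has probability $o(a)$. Insert (27) in (23) and let $K\to\infty$.

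*EH and PP.* It suffices to treat EH, because constant arrivals give a PP code. Fix an integer $K$, and put $\rho=a/V_e$ and $d=K^{-1/4}na$.

Use only the part $\xi_i'=\min(\xi_i,1/(Ka))$ of each arrival. Finite variance gives $\mathbb E[\xi-\xi']=o(a)$. So (27) remains valid with $\xi'$ in place of $\xi$.

Use the Gaussian ensemble of Appendix B. The transmitter is silent for $n_0=4d/\bar P+O(1)$ slots, and the rest form $K$ nearly equal epochs. Let $A_k$ be the sum of $\xi_i'-|X_i|^2$ before epoch $k$, computed with the prescribed inputs. Let $j_k$ be the element of $\{3,4,5\}$ closest to $\lfloor A_k/d\rfloor$.

In epoch $k$, use the level $\lambda_k$ for which $\Delta_k=A_{k+1}-A_k$ has conditional mean $(4-j_k)d$. There are $3^K$ schedules, and all their levels tend to $\lambda_0$. If the buffer cannot pay for a symbol, the transmitter sends zero.

Let $\mathcal G$ be the following event. At every block boundary, the harvested and prescribed energies since the start of the current epoch, or of the silent phase, are each within $d/4$ of their conditional means. The maximal form of Bernstein's inequality gives

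$$\mathbb P[\mathcal G^c]\le4(K+1)e^{-c\min(Kd^2/n,\ Kad)}\le4(K+1)e^{-c\sqrt Kna^2}$$

for large $n$, with $c>0$ independent of $K$.

On $\mathcal G$, induction gives $3d\le A_k<6d$ for all $k$. The buffer stays above $2d$ during the epochs, so every prescribed symbol is sent. Moreover,

$$\sum_k\frac{\Delta_k}{\lambda_k}=\frac{A_{K+1}-A_1}{\lambda_0}+o(d)\le\frac{4d}{\lambda_0}.$$

Condition epoch by epoch as in (25), now using the equality (13). By (14) and (27), the error probability is at most

$$\mathbb P[\mathcal G^c]+(3^KM)^\rho\exp\Big\{-(n-n_0)\Big(\rho\mathbf C-\frac{\rho^2V_e}2\Big)+\frac{4\rho d}{\lambda_0}+o(na^2)\Big\}.$$

The second term is $\exp\{-na^2[\frac1{2V_e}-O(K^{-1/4})-o(1)]\}$. Let $K\to\infty$.

### B. Converse

**Claim.** *Fix gains for which, at $\lambda_0$, the sums of $\log x_i$, $L_i$ and $x_i^{-2}$ are within $O(na)$ of their means. Suppose $M'=Me^{-o(na)}$ messages each use energy at most $\Xi=n\bar P+O(na)$. Put*

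$$H(\lambda)=\Xi/\lambda+\sum_i(\log x_i-L_i).$$

*Then the conditional average error probability $\epsilon'$ of these messages satisfies*

$$-\log\epsilon'\le\frac{[(H(\lambda_0)-\log M)^+]^2}{2nV_a}+o(na^2). \tag{28}$$

*Proof.* The functions $\log x$, $L$ and $x^{-2}$ are Lipschitz in $\log\lambda$, uniformly in $g$. Near $\lambda_0$, the derivative of $\sum_i\log x_i$ in $\log\lambda$ is at least $\sum_iL_i$, which is of order $n$. So there is a level $\lambda=\lambda_0+O(a)$ with $\sum_i\log x_i=\log M'-c\sqrt n$, where $c$ is the constant of Lemma 4.

Apply that lemma with $T=\Xi/\lambda$, and use (19). Maximizing a quadratic in $\alpha$ gives

$$-\log\epsilon'\le\frac{[(T-\sum_iL_i+O(\sqrt n))^+]^2}{2\sum_i(1-x_i^{-2})}+\log2.$$

Here $T-\sum_iL_i=H(\lambda)-\log M'+c\sqrt n$. Between the two levels, $H'=(\lambda\sum_iL_i-\Xi)/\lambda^2=O(na)$, so $H(\lambda)=H(\lambda_0)+o(na)$. The denominator is $2nV_a(1+o(1))$. ∎

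*EH and PP.* Take $\Xi=\sum_i\xi_i$, with $\xi\equiv\bar P$ under PP. Let $V$ be $V_e$ or $V_p$ accordingly, and put $V_1=V-V_a$. Then $H=H(\lambda_0)$ is a sum of i.i.d. non-negative block terms, with total mean $n\mathbf C$ and total variance $nV_1$.

Tilt the gains and arrivals by $e^{-\theta H}$, where $\theta=a/V$. The blocks stay i.i.d. with bounded second moments. The means of $\log x$, $L$, $x^{-2}$ and $\xi$ move by $O(a)$. The mean of $H$ becomes $n\mathbf C-n\theta V_1+o(na)$.

Since $na/\sqrt n\to\infty$, Chebyshev's inequality gives an event of tilted probability tending to one on which the Claim applies and $H=n\mathbf C-n\theta V_1+o(na)$. We also have

$$\log\mathbb Ee^{-\theta H}=-n\theta\mathbf C+\tfrac12n\theta^2V_1+o(na^2).$$

So the event has original probability at least $\exp\{-\frac12n\theta^2V_1-o(na^2)\}$. On it, $H-\log M=naV_a/V+o(na)$. By (28),

$$-\log\epsilon^*\le\frac{na^2V_1}{2V^2}+\frac{na^2V_a}{2V^2}+o(na^2)=\frac{na^2}{2V}+o(na^2).$$

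*AP.* Fix $\eta\in(0,1)$. Put $\Xi=n(\bar P+\eta a)$ and $\delta=\eta a/(\bar P+\eta a)$. As in Appendix D-B, with probability at least $\delta/2$ over the gains, at least $\delta M/2$ messages use energy at most $\Xi$.

Since $\mathbb Eg<\infty$, the variable $\log x$ has an exponential moment. By Bernstein's inequality and $na^2/\log n\to\infty$, the three sums in the Claim are within $\eta na$ of their means except with probability $o(\delta)$. When they are, $H(\lambda_0)-\log M=na(1+O(\eta))$. By (28),

$$-\log\epsilon_a^*\le\log\frac8{\delta^2}+\frac{na^2(1+O(\eta))}{2V_a}+o(na^2).$$

The first term is $O(\log n)=o(na^2)$. Let $\eta\to0$. ∎

## References

[1] Deekshith P K, K. G. Shenoy and V. Sharma, "Second order and moderate deviation analysis of a block fading channel with deterministic and energy harvesting power constraints," arXiv:1904.04469, 2019.

[2] A. J. Goldsmith and P. P. Varaiya, "Capacity of fading channels with channel side information," *IEEE Trans. Inf. Theory*, 1997.

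[3] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, 1959.

[4] P. M. Ebert, "Error bounds for parallel communication channels," MIT RLE Tech. Rep. 448, 1966.

[5] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[6] B. Nakiboğlu, "The sphere packing bound for memoryless channels," *Probl. Inf. Transm.*, 2020; arXiv:1804.06372.

[7] W. K. M. Ahmed and P. J. McLane, "On the error exponent for memoryless flat fading channels with channel-state-information feedback," *IEEE Commun. Lett.*, 1999.

[8] A. Karadimitrakis, A. L. Moustakas and R. Couillet, "Gallager bound for MIMO channels: Large-N asymptotics," *IEEE Trans. Wireless Commun.*, 2018.

[9] H. Xu and H. Zhao, "Coding length and optimal power allocation in correlated block fading," arXiv:2611.27694, 2026.

[10] G. Caire, G. Taricco and E. Biglieri, "Optimum power control over fading channels," *IEEE Trans. Inf. Theory*, 1999.

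[11] R. Negi and J. M. Cioffi, "Delay-constrained capacity with causal feedback," *IEEE Trans. Inf. Theory*, 2002.

[12] W. Yang, G. Caire, G. Durisi and Y. Polyanskiy, "Optimum power control at finite blocklength," *IEEE Trans. Inf. Theory*, 2015.

[13] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, 2012.

[14] R. Rajesh, V. Sharma and P. Viswanath, "Capacity of Gaussian channels with energy harvesting and processing cost," *IEEE Trans. Inf. Theory*, 2014.

[15] S. L. Fong, V. Y. F. Tan and A. Özgür, "On achievable rates of AWGN energy-harvesting channels with block energy arrival and non-vanishing error probabilities," *IEEE Trans. Inf. Theory*, 2018.

[16] K. G. Shenoy and V. Sharma, "Finite blocklength analysis of energy harvesting channels," arXiv:1612.06844.

[17] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, 2013.

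[18] H. El Gamal, G. Caire and M. O. Damen, "The MIMO ARQ channel: Diversity–multiplexing–delay tradeoff," *IEEE Trans. Inf. Theory*, 2006.

[19] M. Sharif and P. Ishwar, "Benefit of delay on the diversity-multiplexing tradeoffs of MIMO channels with partial CSI," arXiv:0707.2176, 2007.

[20] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, 2014.

[21] Y. Polyanskiy and S. Verdú, "Channel dispersion and moderate deviations limits for memoryless channels," *Proc. Allerton Conf.*, 2010.

[22] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, 2003.
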